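\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\title[Inverting the Bloch mapping]{Inverting the Bloch Mapping: From One Pointwise Identity to Lipschitz Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Magnetic Resonance Fingerprinting (MRF) infers the relaxation times $T_1$, $T_2$ of a tissue from the evolution of its magnetization. In [Dong, Hinterm\"uller and Papafitsoros, SIAM J. Imaging Sci., 2019] this inference was shown to be Lipschitz stable on the set of solutions of the Bloch equations, by deriving a reconstruction formula for the relaxation rates, perturbing it, and converting rates into times. In this paper we obtain the theorem by integrating the modulus of a single pointwise identity. The shorter argument also proves more: the constant is explicit, and the non-degeneracy condition is weaker and is imposed on only one of the two trajectories. We further show that an upper bound on the relaxation times, which is implicit in the original proof, cannot be omitted.
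\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
The aim of quantitative magnetic resonance imaging is to assign physical parameters to each voxel of a tissue. Among the most important ones are the relaxation times $\theta=(T_1,T_2)$. They act on the magnetization $m$ as coefficients of the Bloch equations \cite{Blo46},
\begin{equation}\label{eq:Bloch}
\partial_t m=m\times\gamma B-\left(\frac{m_x}{T_2},\frac{m_y}{T_2},\frac{m_z-1}{T_1}\right)^{\top},
\end{equation}
where $B$ is the applied field, $\gamma$ is the gyromagnetic ratio, and the equilibrium is normalized to $m_e=(0,0,1)^\top$. Both MRF, due to Ma et al.\ \cite{Ma13}, and its iterative variant by Davies et al.\ \cite{Dav14} select a solution of \eqref{eq:Bloch} which fits the data and return its parameters. Such a procedure can be trusted only if nearby solutions have nearby parameters.

Dong, Hinterm\"uller and Papafitsoros established this property in their main stability result \cite[Theorem 3.7]{DHP19}. Their proof, the only one known to us, has four steps:
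\begin{itemize}
\item[(i)] The equations are integrated in time and solved for the rates $1/T_j$. This gives a quotient with denominator $\omega_\tau=\int_0^\tau(m-m_e)\,dt$.
\item[(ii)] The quotients of two trajectories are subtracted, and the result is regrouped into three terms. Both denominators are assumed to stay away from zero.
\item[(iii)] The boundary values created in (i) are turned back into an integral, and the three terms are estimated.
\item[(iv)] The estimate is transferred from rates to times by the Lipschitz continuity of $s\mapsto1/s$ on a compact subinterval of $(0,\infty)$.
\end{itemize}

Subsequent analysis has addressed related questions. Kaltenbacher \cite{Kal25,Kal26} studies identification in the Bloch--Torrey equation from coil measurements, and obtains local stability and linearized uniqueness results for that harder problem. Lipschitz and differentiability properties of the time-discrete forward map are given in \cite{DHS25}.

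\subsection{Our contribution}
We give a proof in which no parameter is reconstructed and no rate is estimated. After clearing denominators, \eqref{eq:Bloch} is affine in the relaxation times themselves. Cross-multiplying the equations of two trajectories then gives
\[
(T-T^\delta)(m-m_e)=T(m-m^\delta)+TT^\delta D(m-m^\delta),
\]
where $T=\operatorname{diag}(T_2,T_2,T_1)$ and $Dv=\partial_tv-v\times\gamma B$. The parameter error is on the left and the trajectory error is on the right. It remains to take the modulus and integrate; see Theorem \ref{thm:main}. This replaces steps (i)--(iv). Since the modulus is taken first, cancellations in $\omega_\tau$ play no role, and so the hypotheses become weaker as well.

The underlying principle is classical. Inserting an observed state into the equation for a trial parameter is the equation error approach to coefficient identification; see, e.g., \cite{KL88}, and \cite{DK15} for differential equations which are linear in their parameters. Bounds on a coefficient error weighted by the state are also standard for inverse problems with interior data \cite{Ale86,CT15}. Moreover, the regrouping in step (ii) is a time-integrated counterpart, for the rates, of the identity above. Our contribution is the observation that working with the times, and pointwise in $t$, makes the rest of the original argument unnecessary.

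\subsection{Structure of the paper}
Section \ref{sec:background} fixes the setting and recalls the theorem of \cite{DHP19}. Its complete proof is in Section \ref{subsec:proof}, and Section \ref{subsec:sharp} examines the need for the assumptions. Section \ref{sec:frames} is independent of these. It gives a short proof of the other theorem highlighted in the introduction of \cite{DHP19}, which concerns the number of data frames.

\section{Background on the Bloch mapping}\label{sec:background}

\subsection{Bloch trajectories}
Let $\Omega\subset\R^2$ be a domain of finite measure, let $\tau>0$, and put $\Y=[L^2(\Omega)]^3$. We write $|\cdot|$ for the Euclidean norm and use
\[
\norm{v}_{W^{1,1}(0,\tau;\Y)}=\int_0^\tau\big(\norm{v(t)}_\Y+\norm{\partial_tv(t)}_\Y\big)\,dt,
\qquad
\norm{\theta}_{[L^1(\Omega)]^2}=\sum_{j=1}^2\norm{T_j}_{L^1(\Omega)}.
\]
Throughout, $B$ is a fixed, essentially bounded measurable field on $(0,\tau)\times\Omega$, and $\beta:=\operatorname{ess\,sup}|\gamma B|$. A \emph{parameter} is a pair $\theta=(T_1,T_2)$ of positive functions in $L^\infty(\Omega)$. A \emph{trajectory} with parameter $\theta$ is a function $m\in W^{1,1}(0,\tau;\Y)$ which satisfies \eqref{eq:Bloch} almost everywhere. As usual, $m$ and $\partial_tm$ are regarded as measurable functions of $(t,r)$, with $m(\cdot,r)$ absolutely continuous for almost every $r\in\Omega$. The Bloch mapping sends $\theta$ to its trajectory with a prescribed initial state $m_0\in\Y$.

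\subsection{The stability theorem in some detail}\label{subsec:original}
In \cite[Theorem 3.7]{DHP19}, the field is non-zero and time independent, and $m,m^\delta$ are trajectories with a common initial state. Their parameters $\theta,\theta^\delta$ take values in a convex set $C_{ad}\subset\R^+\times\R^+$ which is bounded away from zero. For some $c_\tau>0$, the vector $\omega_\tau(r)=\int_0^\tau(m(t,r)-m_e)\,dt$ is required to satisfy
\begin{equation}\label{eq:old}
|\omega_\tau^i(r)|\ge c_\tau\qquad\text{for } r\in\Omega,\quad i=1,2,3,
\end{equation}
and the same is required for $m^\delta$. The assertion is that
\begin{equation}\label{eq:goal}
\norm{m-m^\delta}_{W^{1,1}(0,\tau;\Y)}\le\delta
\quad\Longrightarrow\quad
\norm{\theta-\theta^\delta}_{[L^1(\Omega)]^2}\le C(\tau,\theta,B)\,\delta,
\end{equation}
with a constant independent of $\delta$. The notation suppresses the dependence on the fixed data $\Omega$, $\gamma$, $c_\tau$ and $C_{ad}$. In particular, the constant involves an upper bound for the relaxation times. This bound is not listed in \cite[Assumption 3.1]{DHP19}, but it is used in step (iv), and Proposition \ref{prop:bound} shows that \eqref{eq:goal} fails without it. We therefore state it explicitly.

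\section{Stability analysis by a pointwise identity}

\subsection{The Lipschitz estimate}\label{subsec:proof}
We work under two assumptions.

\begin{assumption}\label{ass:bound}
There is $b>0$ such that $T_j\le b$ and $T_j^\delta\le b$ almost everywhere, for $j=1,2$.
\end{assumption}

\begin{assumption}\label{ass:excite}
There is $c_\tau>0$ such that, for almost every $r\in\Omega$,
\[
w_1(r):=\int_0^\tau|m_z(t,r)-1|\,dt\ge c_\tau,
\qquad
w_2(r):=\int_0^\tau|(m_x,m_y)(t,r)|\,dt\ge c_\tau .
\]
\end{assumption}

\begin{remark}
Since $w_1\ge|\omega_\tau^3|$ and $w_2\ge|\omega_\tau^1|$, condition \eqref{eq:old} for $m$ alone implies Assumption \ref{ass:excite} with the same $c_\tau$. Hence the next theorem contains \cite[Theorem 3.7]{DHP19}.
\end{remark}

\begin{theorem}\label{thm:main}
Let $m,m^\delta$ be trajectories with parameters $\theta,\theta^\delta$, and let Assumptions \ref{ass:bound} and \ref{ass:excite} hold. If $\norm{m-m^\delta}_{W^{1,1}(0,\tau;\Y)}\le\delta$, then
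\[
\norm{\theta-\theta^\delta}_{[L^1(\Omega)]^2}\le\frac{2K|\Omega|^{1/2}}{c_\tau}\,\delta,
\qquad\text{where } K:=b(1+b+b\beta).
\]
\end{theorem}

\begin{proof}
Put $u=m-m^\delta$, $Dv=\partial_tv-v\times\gamma B$ and $T=\operatorname{diag}(T_2,T_2,T_1)$, and define $T^\delta$ likewise. The Bloch equations read
\[
TDm=m_e-m,\qquad T^\delta Dm^\delta=m_e-m^\delta .
\]
Multiply the first by $T^\delta$ and the second by $T$, and subtract. As diagonal matrices commute, this gives
\begin{equation}\label{eq:identity}
(T-T^\delta)(m-m_e)=Tu+TT^\delta Du .
\end{equation}
The left side has longitudinal part $(T_1-T_1^\delta)(m_z-1)$ and transverse part $(T_2-T_2^\delta)(m_x,m_y)$. The right side has modulus at most $K(|u|+|\partial_tu|)$. Integrating the modulus of either part over $(0,\tau)\times\Omega$, and using the Cauchy--Schwarz inequality on $\Omega$, we get for $j=1,2$
\[
c_\tau\norm{T_j-T_j^\delta}_{L^1(\Omega)}
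\le\int_\Omega w_j\,|T_j-T_j^\delta|\,dr
\le K\int_0^\tau\!\!\int_\Omega\big(|u|+|\partial_tu|\big)\,dr\,dt
\le K|\Omega|^{1/2}\delta .\qedhere
\]
\end{proof}

The proof needs no non-degeneracy of $m^\delta$, no uniform lower bound on the relaxation times and no common initial state. The field may vanish or depend on time. The case $\delta=0$ gives uniqueness of the parameter, which is \cite[Theorem 3.4]{DHP19}.

\begin{remark}
If the modulus is integrated in time only, we obtain the voxel-wise bound
\begin{equation}\label{eq:voxel}
w_j(r)\,|T_j(r)-T_j^\delta(r)|\le K\eta(r),
\qquad
\eta(r):=\int_0^\tau\big(|u|+|\partial_tu|\big)(t,r)\,dt ,
\end{equation}
which does not require Assumption \ref{ass:excite}. By Minkowski's integral inequality, $\norm{\eta}_{L^2(\Omega)}\le\delta$. Under the hypotheses of Theorem \ref{thm:main} we thus also have $\norm{T_j-T_j^\delta}_{L^2(\Omega)}\le K\delta/c_\tau$.
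\end{remark}

\begin{remark}
Multiplying \eqref{eq:identity} by $(TT^\delta)^{-1}$ yields
\begin{equation}\label{eq:rates}
\big((T^\delta)^{-1}-T^{-1}\big)(m-m_e)=(T^\delta)^{-1}u+Du .
\end{equation}
Suppose that Assumption \ref{ass:bound} is replaced by $T_1^\delta,T_2^\delta\ge a>0$. The same integration then gives the estimate of Theorem \ref{thm:main} for the rates $(1/T_1,1/T_2)$, with $1+\beta+1/a$ in place of $K$. So the intermediate estimate of \cite{DHP19}, which holds also for unbounded $C_{ad}$, is recovered as well.
\end{remark}

\subsection{Why the assumptions are needed}\label{subsec:sharp}
We first show that without a uniform upper bound the inverse of the Bloch mapping need not even be continuous.

\begin{proposition}\label{prop:bound}
Let $\Omega=(0,1)^2$, $\tau=1$, $\gamma B=(0,0,1)^\top$, $m_0=(0,1,0)^\top$ and $C_{ad}=[1,\infty)^2$. There are parameters $\theta,\theta^n$ with values in $C_{ad}$ whose trajectories $m,m^n$ start at $m_0$, satisfy \eqref{eq:old} with a common $c_\tau$, and obey
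\[
\norm{m-m^n}_{W^{1,1}(0,\tau;\Y)}\le\frac{2}{\sqrt n},
\qquad
\norm{\theta-\theta^n}_{[L^1(\Omega)]^2}=1
\qquad\text{for all } n\ge1 .
\]
\end{proposition}

\begin{proof}
For $T_2\equiv1$ and any $T_1\ge1$, the trajectory starting at $m_0$ is
\[
\big(e^{-t}\sin t,\;e^{-t}\cos t,\;1-e^{-t/T_1(r)}\big)^\top .
\]
Here $\omega_\tau^1$ and $\omega_\tau^2$ are fixed positive numbers and $|\omega_\tau^3|\ge1-e^{-1}$, so \eqref{eq:old} holds uniformly. Choose $E_n\subset\Omega$ of measure $1/n$, and set $\theta=(1,1)$ and $\theta^n=(1+n\chi_{E_n},1)$. These parameters have distance $1$. Both $|m-m^n|$ and $|\partial_t(m-m^n)|$ are bounded by $\chi_{E_n}$, whose $L^2$-norm is $1/\sqrt n$.
\end{proof}

Next we show that the weights $w_j$ in \eqref{eq:voxel} are the correct ones, since that bound can be reversed.

\begin{proposition}\label{prop:converse}
Let $m,m^\delta$ be trajectories with a common initial state, and let $T_j,T_j^\delta\ge a>0$ for $j=1,2$. Then, almost everywhere in $\Omega$,
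\[
\eta\le K'\sum_{j=1}^2w_j\,|T_j-T_j^\delta|,
\qquad\text{where } K':=\frac{1+2\tau(1+\beta+1/a)}{a^2}.
\]
\end{proposition}

\begin{proof}
Fix $r$, denote the left side of \eqref{eq:rates} by $f$, and put
\[
U:=\max_{0\le t\le\tau}|u|,
\qquad
F:=\int_0^\tau|f|\,dt\le a^{-2}\sum_{j=1}^2w_j\,|T_j-T_j^\delta| .
\]
Since $u\cdot(u\times\gamma B)=0$, the scalar product of \eqref{eq:rates} with $u$ gives $\frac12\partial_t|u|^2\le|f|\,U$. As $u(0)=0$, it follows that $U^2\le2FU$, so $U\le2F$. Equation \eqref{eq:rates} also gives $|\partial_tu|\le|f|+(\beta+1/a)U$. Hence $\eta\le F+2\tau(1+\beta+1/a)F$.
\end{proof}

Consider a perturbation which changes only $T_j$, and does so in every voxel. If $|T_j-T_j^\delta|\le C\eta$ almost everywhere, then Proposition \ref{prop:converse} forces $w_j\ge1/(CK')$. Thus Assumption \ref{ass:excite} is necessary for a voxel-wise Lipschitz estimate with a uniform constant.

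\begin{remark}
Assumption \ref{ass:excite} is strictly weaker than \eqref{eq:old}. For a static field $B=(0,0,B_z)^\top$, the function $\mu=m_x+\mathrm{i}m_y$ equals $\mu(0)e^{-(1/T_2+\mathrm{i}\gamma B_z)t}$. Therefore $w_2=|\mu(0)|\,T_2(1-e^{-\tau/T_2})$, whatever the field strength and the initial phase. In contrast, $|\omega_\tau^1+\mathrm{i}\omega_\tau^2|\le2|\mu(0)|/|\gamma B_z|$, and a suitable initial phase makes $\omega_\tau^1$ vanish.
\end{remark}

\section{The effect of the number of data frames}\label{sec:frames}
The benefit of long acquisitions is explained in \cite[Theorem 4.8]{DHP19} by a bound of the form $\sigma^2\epsilon^{-2}\mathcal{O}(p/L)$ on the probability that a least-squares solution from $L$ frames has error larger than $\epsilon$. The proof there computes the covariance of the solution and diagonalizes the normal matrix. Here too it is shorter to estimate the equation without solving it. The argument is the standard second moment proof of consistency in linear regression, cf.\ \cite{Dry76}, and we claim no novelty for it.

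\begin{theorem}\label{thm:frames}
Let $A_1,\dots,A_L\in\R^{d\times p}$, $p\le d$, have all their singular values in $[\sqrt c,\sqrt C]$, where $c>0$. Let $y_\ell=A_\ell\zeta^*+\xi_\ell$, where $\zeta^*\in\R^p$ and the $\xi_\ell$ are independent centred random vectors whose components have variance $\sigma^2$. Then the minimizer $\zeta_{ls}$ of $\sum_\ell|A_\ell\zeta-y_\ell|^2$ satisfies
\[
\mathbb{P}\big(|\zeta_{ls}-\zeta^*|>\epsilon\big)\le\frac{C}{c^2}\,\frac{\sigma^2}{\epsilon^2}\,\frac{k}{L}
\qquad\text{for all }\epsilon>0,
\]
with $k=d$. If the components of each $\xi_\ell$ are uncorrelated, one may take $k=p$.
\end{theorem}

\begin{proof}
For $e=\zeta_{ls}-\zeta^*$, the normal equations read $\sum_\ell A_\ell^\top A_\ell e=s$, where $s:=\sum_\ell A_\ell^\top\xi_\ell$. The scalar product with $e$ gives $cL|e|\le|s|$. Each term of $s$ has second moment at most $Cd\sigma^2$. For uncorrelated components this moment equals $\sigma^2\operatorname{Tr}(A_\ell^\top A_\ell)\le Cp\sigma^2$. The terms are independent and centred, so $\mathbb{E}|s|^2\le LCk\sigma^2$. Markov's inequality for the event $|s|^2>(cL\epsilon)^2$ finishes the proof.
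\end{proof}

The statement in \cite{DHP19} places the data in $\R^p$, which amounts to $d=p$, while its proof allows $d\ge p$ and treats the noise components as uncorrelated. Theorem \ref{thm:frames} gives the order $p/L$ in both cases.

\section{Concluding remarks}
The stability theorem of \cite{DHP19} follows from the identity \eqref{eq:identity} and one integration. The same identity yields uniqueness, voxel-wise and $L^2$ estimates, stability of the rates, and a converse bound. Like the original theorem, these results compare two exact trajectories, with all three components known on a time interval. They do not cover an unknown proton density or sub-sampled transverse data, for which we refer to \cite{Kal25,Kal26}.

\end{document}
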